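\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{One Streaming Sketch with Near-Optimal Memory for Every Radial Kernel Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel density estimation on a stream calls for a summary whose size does not grow with the dimension. The RACE sketch of Coleman and Shrivastava uses $O(\epsilon^{-2}\tau^{-2})$ counters to estimate densities above $\tau$ with relative error $\epsilon$, provided that the kernel is the collision probability of a hash function fixed in advance. We determine the dimension-free memory needed for every decaying radial kernel on $\ell_s$, $1\le s\le 2$, up to logarithmic factors and a constant factor in the error. The answer is an explicit functional of the kernel, which need not be positive definite, monotone or continuous. A single linear sketch attains it for all of these kernels, so the kernel and bandwidth can be chosen at query time. The same result holds for functions of a collision probability, with the lower bound witnessed by MinHash. For example, the memory is $\widetilde\Theta(\epsilon^{-2}\tau^{-1})$ for the Gaussian, biweight and worst-case LSH kernels, and $\widetilde\Theta(\epsilon^{-2}\tau^{-2})$ for the Epanechnikov kernel.
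\end{abstract}

\keywords{kernel density estimation, linear sketches, locality sensitive hashing, multilevel estimation, lower bounds}

\maketitle

\section{Introduction}
Kernel density estimation (KDE) describes a dataset by the amount of data near each point of the space. It is a basic step in classification, clustering and anomaly detection. For a dataset $\D$ and a kernel $k$ with values in $[0,1]$, the density at a query $q$ is
$$K(q)=\frac1{|\D|}\sum_{x\in\D}k(x,q).$$

Coleman and Shrivastava~\cite{race} showed that $K(q)$ can be estimated from an array of counters whose size is independent of the dimension. Their main result gives a $1\pm\epsilon$ approximation from $O(\epsilon^{-2}K(q)^{-2}\log\frac1\delta)$ counters when $k$ is the collision probability of a locality sensitive hash (LSH). They also outline a series expansion for other radial kernels, without an error bound. We ask how much memory each kernel really needs, and whether the sketch has to know the kernel.

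\paragraph{Formal Description of the Problem}
A stream inserts points into a multiset $\D$ and deletes points that are present. We know a bound $N$ on $|\D|$, and $\D$ is nonempty at query time. A \emph{linear sketch with $M$ counters} stores $\sum_{x\in\D}v(x)$ for a random map $v$ into $\{-1,0,1\}^M$. Such sketches are merged by addition, and each counter takes $O(\log 2N)$ bits. As in~\cite{race}, the random hash functions are shared and are not charged to the memory. Our lower bounds allow the same.

Throughout, $\epsilon\in(0,1)$, $\tau\in(0,1]$ and $\delta\in(0,\frac12)$. We call $\widehat K$ an \emph{$(\epsilon,\tau)$-estimate} if
$$|\widehat K-K(q)|\le\epsilon\max\{K(q),\tau\}.$$
This is a $1\pm\epsilon$ approximation whenever $K(q)\ge\tau$. The data, query and kernel are arbitrary but independent of the hash functions.

Write a radial kernel as $k(x,q)=g(\ln\|x-q\|_s)$. We show that its memory cost is governed by
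\begin{equation}\label{eq:gamma}
\Gamma_g(\epsilon,\tau)=\sup_{u,v}\frac{\min\{\epsilon,|g(u)-g(v)|\}}{\epsilon\tau\,(u-v)^2}.
\end{equation}
The supremum is over \emph{separated} pairs, meaning those with
$$|g(u)-g(v)|>\epsilon\max\{g(u),g(v),\tau\},$$
and it is zero if there are none. Given only a budget $S$, we build a linear sketch with $\widetilde O(S)$ counters that returns an $(O(\epsilon),\tau)$-estimate for every $g,\epsilon,\tau$ with $\Gamma_g(\epsilon,\tau)+\epsilon^{-2}\tau^{-1}\le S$ (Theorem~\ref{thm:main}). Conversely, every dimension-free summary for a decaying kernel needs $\Omega(\Gamma_g)$ bits, even if it is built offline for that one kernel (Theorem~\ref{thm:lower}). For each fixed nonconstant $g$ and small $\epsilon$, the term $\epsilon^{-2}\tau^{-1}$ is $O(\Gamma_g)$. Tildes hide powers of the logarithms of $S$, $N$ and the aspect ratio.

\subsection{Applications}

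\paragraph{Choosing the Kernel Later}
A suitable bandwidth is seldom known before the data arrive. With our sketch, an analyst can compare any fixed list of $Q$ combinations of kernel, bandwidth and query after the stream has ended. A union bound costs a factor $O(\log Q)$.

\paragraph{Compactly Supported Kernels}
The Epanechnikov and biweight kernels are standard in statistics. They are not positive definite in high dimensions, so they are not collision probabilities. Our result gives them mergeable summaries of dimension-free size.

\subsection{Related Work}
Table~\ref{tab} compares dimension-free memory bounds.

\begin{table*}[t]
\centering
\begin{tabular}{l|l|l}
\hline
Kernel & Earlier methods & This work (one sketch per space) \\
\hline
LSH kernels & $\epsilon^{-2}\tau^{-2}$ (RACE~\cite{race}) & $\epsilon^{-2}\tau^{-1}$, tight for MinHash\\
Gaussian, exponential, Cauchy & $\epsilon^{-2}\tau^{-2}$ (random features~\cite{rr}), $\epsilon^{-4}\tau^{-1}$ (SP) & $\epsilon^{-2}\tau^{-1}$, tight\\
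Biweight & $\epsilon^{-4}\tau^{-2}$ (SP) & $\epsilon^{-2}\tau^{-1}$, tight\\
Epanechnikov, triangular & $\epsilon^{-4}\tau^{-3}$ (SP) & $\epsilon^{-2}\tau^{-2}$, tight\\
Any decaying profile $g$ & Series expansion with no error bound~\cite{race} & $\Gamma_g$, tight up to a constant in $\epsilon$\\
\hline
\end{tabular}
\caption{Memory for an $(\epsilon,\tau)$-estimate, ignoring logarithms. The named radial kernels are Euclidean. SP is our calculation for the standard method of sampling $\epsilon^{-2}\tau^{-1}$ points and projecting them so that distances have relative error about $\epsilon$, $\epsilon\sqrt\tau$ and $\epsilon\tau$, respectively.}
\label{tab}
\end{table*}

\paragraph{Counters and Features}
The closest work is RACE~\cite{race}, which builds on~\cite{ace}. It has been adapted to faster hash functions~\cite{lei} and to sliding windows~\cite{danait}. Gorodissky and Wagner~\cite{gw} recently enlarged the class of known LSH kernels. Random Fourier features~\cite{rr} give the RACE bound for positive definite shift-invariant kernels. Signed features~\cite{signed} reach some indefinite kernels, but for compactly supported radial kernels they need smoothness that grows with the dimension. These methods fix the kernel before reading the data.

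\paragraph{Sampling}
A uniform sample of $O(\epsilon^{-2}\tau^{-1})$ points serves any kernel, and hashing can speed up queries to it~\cite{cs,biw}. For a fixed LSH kernel and a stream without deletions, one hash value per sample is enough. For other kernels, one can shorten the samples by random projection~\cite{blmst}. The memory is then the number of samples times the cost of one accurate kernel evaluation. Gopalan et al.~\cite{gopalan} show that, for general functions, one-way protocols cannot avoid this product. We avoid it for radial kernels by multilevel Monte Carlo, a method due to Heinrich~\cite{heinrich} and Giles~\cite{giles}. Wu and Polydorides~\cite{wp} used that method to save time when averaging a Lipschitz function of random inner products.

\paragraph{Coresets}
Discrepancy methods~\cite{pt,kl,ckw} keep fewer points than sampling does. They store whole vectors, so they can be smaller than our sketch in low dimensions but are not dimension-free.

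\paragraph{Universal Sketches}
For sums of functions of item frequencies, there are characterizations of streaming space and sketches that serve many functions~\cite{bc,bcwy}. We pursue the same goal for functions of the distance to a query.

\section{Background}

\subsection{Locality Sensitive Hashing}
For us, an LSH family is any distribution over functions $h$ on a set $\mathcal X$. Its collision probability is $p(x,q)=\Pr[h(x)=h(q)]$. Concatenating $a$ independent functions gives collision probability $p^a$.

We use two known families. First, for $1\le s\le2$, $\sigma>0$ and bounded $\mathcal X\subset\R^d$, there is a family with
\begin{equation}\label{eq:exp}
p(x,q)=\exp(-\|x-q\|_s/\sigma).
\end{equation}
See~\cite{rr} for $s=1$ and~\cite[Theorem 1.2]{gw} for $s>1$. Second, weighted MinHash~\cite{broder} acts on subsets of a finite weighted set. Each element draws an exponential variable with rate equal to its weight, and a subset hashes to the element with the smallest draw. The collision probability is the weight of the intersection divided by the weight of the union.

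\subsection{Kernel Profiles}
We treat two settings together. Each has a coordinate $\psi(x,q)$, an interval $\Psi$ and an aspect ratio $\Delta\ge1$.
\begin{itemize}
\item \emph{Hash setting.} An LSH family is given, $\psi=\artanh\sqrt{p}$ and $\Psi=[0,\infty)$. For each data point and query, either $p=1$ or $p\le1-1/\Delta$.
\item \emph{Radial setting.} The set $\mathcal X\subset\R^d$ is bounded, $1\le s\le2$, $\psi=\ln\|x-q\|_s$ and $\Psi=\R$. Each distance from a data point to a query is zero or lies in a known range $[\sigma/\Delta,\sigma]$.
\end{itemize}
When $p=1$, or the distance is zero, we set $\psi=*$. The symbol $*$ has distance zero from itself and infinite distance from $\Psi$. For inputs of finite precision, $\log\Delta$ plays the role of the word size.

\begin{definition} Profile\\
A profile is any function $g:\Psi\cup\{*\}\to[0,1]$. Its kernel is $k(x,q)=g(\psi(x,q))$, and $\Gamma_g$ is given by~\eqref{eq:gamma} with $u,v\in\Psi$. The profile decays if $g(0)=0$ in the hash setting, or if $g(u)\to0$ as $u\to\infty$ in the radial setting.
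\end{definition}

Every $[0,1]$-valued function of the collision probability or of the distance is such a kernel. The LSH kernel $k=p$ has $g=\tanh^2$. In the radial setting, a change of bandwidth translates $g$ and leaves $\Gamma_g$ unchanged.

\subsection{The RACE Sketch}
A row of RACE draws an LSH function, rehashes its values to a small range and counts the data in each cell. The cell of the query, corrected for accidental collisions, gives an unbiased estimate of $K(q)$ with variance $O(1)$.

\begin{theorem} RACE Memory Bound~\cite[Theorem 3, Corollary 2]{race}\\
\label{thm:race}
For $k=p$, a linear sketch with $O(\epsilon^{-2}\tau^{-2}\log\frac1\delta)$ counters returns an $(\epsilon,\tau)$-estimate with probability $1-\delta$.
\end{theorem}

\section{Kernel Density Estimation with Multilevel Sketches}
Algorithm~\ref{alg} has three components, which we construct in Section~\ref{sec:all}. A \emph{code} $P_j(x)$ is a string of $\widetilde O(2^j)$ bits from which $\psi(x,q)$ can be recovered to within $2^{-j/2}$. A \emph{sampler} is a linear sketch of a multiset of strings that acts like one random draw from it. An \emph{envelope} $G$ is a Lipschitz approximation of $\sqrt{g+\tau}$. Only the envelope depends on the kernel, and it is used only at query time.

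\begin{algorithm}[t]
\begin{algorithmic}
\STATE {\bf Sketching:}
\STATE {\bf Input:} Stream, budget $S\ge2$, bounds $N$ and $\Delta$
\STATE $J\leftarrow\lceil\log_2S\rceil$, \ $\lambda\leftarrow\log_2(SN\Delta)$
\STATE Draw codes $P_0,\dots,P_J$, and let $P_{-1}$ be the empty string
\STATE Create $L_j=\lceil C_0\lambda^3S2^{-j}\rceil$ independent samplers for each level $j=0,\dots,J$, where $C_0$ is a large constant
\FOR{each insertion or deletion of $x$, and each level $j$}
\STATE Apply the update to the string $(P_j(x),P_{j-1}(x))$ in all samplers of level $j$
\ENDFOR
\STATE \hrulefill
\STATE {\bf Query:}
\STATE {\bf Input:} Query $q$, profile $g$, parameters $\epsilon,\tau$
\STATE $\Lambda\leftarrow\epsilon\sqrt{\tau S}$, \ $G\leftarrow$ the envelope~\eqref{eq:env}, \ $\phi_{-1}\leftarrow0$
\FOR{$j=0,\dots,J$}
\STATE $\phi_j(z)\leftarrow\max\{0,\,G(\widehat\psi_j(z,P_j(q)))-\Lambda2^{-j/2}\}^2$
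\STATE $F_j(z,z')\leftarrow\phi_j(z)-\phi_{j-1}(z')$
\STATE $Y_j\leftarrow$ mean output of the level $j$ samplers on $F_j$
\ENDFOR
\STATE {\bf Output:} $\widehat K=Y_0+\dots+Y_J-\tau$
\end{algorithmic}
\caption{One repetition of the multilevel sketch}
\label{alg}
\end{algorithm}

\paragraph{Intuition}
Level $j$ holds about $S/2^j$ samples of about $2^j$ bits each, so all levels cost the same. The coarsest level gives a rough estimate. Each finer level corrects the one before it, and smaller corrections need fewer samples.

Relative error takes more care. If we evaluated $g$ at a coarse distance estimate, points with kernel value zero could appear to be close to the query, and their variance would swamp a small density. We therefore use a lower confidence bound on the square root of the kernel. The squared correction for a point is then bounded by a multiple of $k(x,q)+\tau$. The envelope makes this possible for irregular $g$.

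\section{Theory}
Section~\ref{sec:lsh} is a warm-up on LSH kernels. Section~\ref{sec:all} proves the main theorem, Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:ex} evaluates both for common kernels. In the upper bounds it suffices to succeed with probability $3/4$, since we can take the median of $O(\log\frac1\delta)$ independent repetitions.

\subsection{Multilevel Sketches for LSH Kernels}
\label{sec:lsh}
When $k=p$ is known in advance, we can apply the multilevel idea directly to the rehashing range. This avoids the factors $\log N$ and $\log\Delta$ in the number of counters, so the bound is at least as good as Theorem~\ref{thm:race} for all parameters.

\begin{theorem} LSH Kernel Memory Bound\\
\label{thm:lsh}
For any LSH family and $k=p$, a linear sketch with
$$O\left(\frac{\log^2(2/\tau)}{\epsilon^2\tau}\log\frac1\delta\right)$$
counters returns an $(\epsilon,\tau)$-estimate with probability $1-\delta$.
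\end{theorem}

\begin{proof}
Let $I=\lceil\log_2(2/\tau)\rceil$, and keep one counter for $|\D|$. For an LSH function $h$, let $w$ be the fraction of $\D$ with $h(x)=h(q)$, so $\E w=K(q)$. We use two kinds of tables on the values of $h$.

For $0\le i<I$, a \emph{gate} is a Count-Min sketch~\cite{cm} with $I$ independent tables of $2^{i+2}$ counters. Set $\pi_i=1$ if all $I$ cells of $h(q)$ hold at least $2^{-i}|\D|$, and $\pi_i=0$ otherwise. If $w\ge2^{-i}$ then $\pi_i=1$. If $w\le2^{-i-1}$, Markov's inequality in each table gives $\Pr[\pi_i=1\mid h]\le2^{-I}$. Put $\pi_{-1}=0$ and $\pi_I=1$.

Let $\widehat w_i$ be the median of five independent CountSketch estimates~\cite{ccf} of $w$, each from $2^i$ signed counters. Given $h$, each of the five errors is symmetric and has mean absolute value at most $2^{-i}$. So $\widehat w_i-w$ is symmetric and exceeds $t2^{-i}$ in absolute value with probability at most $10t^{-3}$. Hence $\E[\widehat w_i\mid h]=w$ and $\E[\widehat w_i^2\mid h]=w^2+O(4^{-i})$.

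A row of level $i\in\{0,\dots,I\}$ draws its own $h$ and independent tables, and outputs $X_i=\widehat w_i(\pi_i-\pi_{i-1})$. The expectations telescope, so $\sum_i\E X_i=K(q)$. We have $X_i=0$ if $w\ge2^{1-i}$. If $i<I$ and $w\le2^{-i-1}$, the two gates differ with probability at most $2^{1-I}$. Thus, for $i<I$,
$$2^i\E[X_i^2\mid h]=O(2^{-i})\left(\mathbf 1[2^{-i-1}<w<2^{1-i}]+2^{-I}\right),$$
and for $i=I$ the left side is $O(2^{-I})$. These bounds sum to $O(w+\tau)$, so $\sum_i2^i\E X_i^2=O(K(q)+\tau)$.

Take $L=C/(\epsilon^2\tau)$ for a large constant $C$, so that $L\ge2^I$. Average $\lceil L2^{-i}\rceil$ independent rows at each level $i$ and add the averages. The variance is $O((K(q)+\tau)/L)\le\frac14\epsilon^2\max\{K(q),\tau\}^2$, and Chebyshev's inequality applies. Each level has $O(LI)$ counters.
\end{proof}

\subsection{One Sketch for Arbitrary Kernels}
\label{sec:all}

\begin{theorem} Universal Memory Bound\\
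\label{thm:main}
In either setting, let $S\ge2$ and $\lambda=\log_2(SN\Delta)$. There is a linear sketch with $O(S\lambda^8\log\frac1\delta)$ counters that has the following property. Given at query time any $q$, any profile $g$ and any $\epsilon,\tau$ with
$$\Gamma_g(\epsilon,\tau)+\frac1{\epsilon^2\tau}\le S,$$
it returns a $(16\epsilon,\tau)$-estimate with probability $1-\delta$.
\end{theorem}

We construct the three components in turn. The first lemma turns a bound on $\Gamma_g$ into smoothness, through the classical Lipschitz envelope.

\begin{lemma} Envelope\\
\label{lem:env}
Let $S>\Gamma_g(\epsilon,\tau)$, $\Lambda=\epsilon\sqrt{\tau S}$ and $G_0=\sqrt{g+\tau}$. Define $G(*)=G_0(*)$ and
\begin{equation}\label{eq:env}
G(u)=\inf_{v\in\Psi}\big(G_0(v)+\Lambda|u-v|\big),\qquad u\in\Psi.
\end{equation}
Then $G$ is $\Lambda$-Lipschitz and $(1-\epsilon)G_0\le G\le G_0$.
\end{lemma}

\begin{proof}
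Only the lower bound on $G$ needs an argument. Fix $t\in[\tau,1]$ and let $\ell=\sqrt{t/(\tau S)}$. For $a,b\in\Psi$ with $|a-b|\le\ell$,
$$|g(a)-g(b)|\le\epsilon\max\{g(a),g(b),t\}.$$
Otherwise the pair is separated and its numerator in~\eqref{eq:gamma} is at least $\epsilon t$, which gives $\Gamma_g\ge t/(\tau\ell^2)=S$.

It follows that $\min\{g,t\}$ changes by at most $\epsilon t$ between $a$ and $b$. Indeed, say $g(a)\le g(b)$. The claim is immediate if $g(b)\le t$, and otherwise $g(a)\ge(1-\epsilon)g(b)\ge(1-\epsilon)t$.

Now let $g(u)\ge g(v)$ and take $t=\max\{g(u),\tau\}$. Walking from $u$ to $v$ in $\lceil|u-v|/\ell\rceil$ steps of length at most $\ell$ gives
\begin{equation}\label{eq:chain}
g(u)-g(v)\le\epsilon t+\Lambda\sqrt t\,|u-v|.
\end{equation}
Divide by $G_0(u)+G_0(v)$ and use $\sqrt t\le G_0(u)$ to obtain
$$G_0(u)-G_0(v)\le\epsilon G_0(u)+\Lambda|u-v|.$$
This also holds when $g(u)<g(v)$. Rearrange and take the infimum over $v$.
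\end{proof}

The second lemma explains the choice of $\psi$: hashing resolves this coordinate equally well over its whole range. Testing a distance at geometrically spaced scales goes back to~\cite{kor}.

\begin{lemma} Codes\\
\label{lem:code}
For $m\ge1$ and $\gamma\in(0,\frac12)$, there are a random map $P:\mathcal X\to\{0,1\}^b$ with $b=O(m\log^3(m\Delta/\gamma))$ and a decoder $\widehat\psi$ from pairs of strings to $\Psi\cup\{*\}$ such that, for each data point $x$ and query $q$,
$$\Pr\left[|\widehat\psi(P(x),P(q))-\psi(x,q)|\le m^{-1/2}\right]\ge1-\gamma.$$
\end{lemma}

\begin{proof}
Consider the hash setting first. Let $\zeta=1/(18\sqrt m)$, $A=\lceil\log_2\Delta\rceil$ and $n=\lceil\zeta^{-2}\ln(4(A+1)/\gamma)\rceil$. For each $a=0,\dots,A$, draw $n$ independent concatenations of $2^a$ LSH functions. The code lists a random fingerprint of $\lceil\log_2(2n(A+1)/\gamma)\rceil$ bits for each of these hash values. With probability $1-\gamma/2$, the fingerprints of $x$ and $q$ agree only where the hash values agree.

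Let $y=\sqrt{p(x,q)}$ and let $\widehat p_a$ be the fraction of agreements at scale $a$. The relative entropy between Bernoulli distributions with means $\alpha$ and $\alpha'$ is at least $(\sqrt\alpha-\sqrt{\alpha'})^2$. So the Chernoff bound limits to $2e^{-n\zeta^2}$ the probability that the square root of an empirical mean errs by more than $\zeta$. With total probability $1-\gamma$, therefore,
\begin{equation}\label{eq:cons}
\big|\sqrt{\widehat p_a}-y^{2^a}\big|\le\zeta\qquad\text{for all }a.
\end{equation}
The decoder finds the least $y\in[0,\sqrt{1-1/\Delta}]\cup\{1\}$ satisfying~\eqref{eq:cons} and returns its coordinate. It returns $*$ if there is none.

Suppose $y_1<y_2$ are two such solutions. Then $y_2^{2^a}-y_1^{2^a}\le2\zeta\le\frac19$ for all $a$. Every allowed $y<1$ has $y^{2^A}\le e^{-1/2}<\frac23$. Hence $y_2\ne1$, and there is a least $a\le A$ with $y_2^{2^a}\le\frac23$. If $a=0$, then $\artanh$ has derivative less than $2$ on $[y_1,y_2]$. If $a\ge1$, then $y_2^{2^a}>\frac49$, so $Z=y^{2^a}$ lies in $[\frac13,\frac23]$ for all $y\in[y_1,y_2]$. Since $(1-y^2)/y\ge2\ln(1/y)$,
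$$\frac{d\artanh y}{dZ}=\frac{y}{(1-y^2)2^aZ}\le\frac1{2Z\ln(1/Z)}<2.$$
In both cases $\artanh y_2-\artanh y_1\le4\zeta\le m^{-1/2}$.

In the radial setting, use the family~\eqref{eq:exp}, which has aspect ratio at most $2\Delta$. Restrict the decoder to values $y=e^{-r/(2\sigma)}$ with $r=0$ or $r\in[\sigma/\Delta,\sigma]$. Writing $z=r/(2\sigma)\le\frac12$, we have
$$\left|\frac{d\artanh y}{d\ln r}\right|=\frac z{2\sinh z}\ge\frac13.$$
The error in $\ln r$ is thus at most $12\zeta\le m^{-1/2}$.
\end{proof}

The third lemma lets us sample codes under deletions. Its cost must be linear in the code length $b$, whereas a general $\ell_1$ sampler~\cite{jw} on $\{0,1\}^b$ has cost quadratic in $b$. We combine nested subsampling~\cite{iw,bo} with bitwise majority decoding~\cite{hot}. A related tool that samples items with attached data appears in~\cite{cjlw}.

\begin{lemma} Sampler\\
\label{lem:samp}
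Let $\gamma\in(0,\frac12)$ and $I=\lceil\log_2(N/\gamma)\rceil$. There is a linear sketch with $O(I(b+I))$ counters for nonempty multisets of at most $N$ strings in $\{0,1\}^b$ with the following property. For any fixed $F:\{0,1\}^b\to[-2,2]$ given at query time, it outputs $Y$ with
$$|\E Y-\avg F|\le8\gamma,\qquad \E Y^2\le32(I+1)^2\avg F^2+\gamma,$$
where $\avg$ is the average over the multiset.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $f_z$ be the multiplicity of $z$ and $n=\sum_zf_z$. Let $U_0=\{0,1\}^b$, and form $U_{i+1}$ by keeping each string of $U_i$ independently with probability $\frac12$. Draw independent random sign functions $\chi_0,\dots,\chi_\nu$ on the strings, where $\nu=O(I)$ is large enough that
$$\gamma':=e^{-\nu/128}\le\frac{\gamma}{4^{I+1}(I+1)^2}.$$
At each depth $i=0,\dots,I$, store $n_i=\sum_{z\in U_i}f_z$, the vector $\sum_{z\in U_i}f_zz$, and $V_{i,l}=\sum_{z\in U_i}f_z\chi_l(z)$ for $l=0,\dots,\nu$.

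Let $z_i$ be the bitwise majority at depth $i$, with ties resolved to zero. \emph{Accept} $z_i$ if $n_i>0$, $z_i\in U_i$ and
$$\frac1\nu\sum_{l=1}^\nu\chi_l(z_i)V_{i,l}\ge\tfrac58n_i.$$
Set $w_i=2^i\chi_0(z_i)V_{i,0}/n$ if the string $z_i$ is accepted at depth $i$ and at no smaller depth. Otherwise set $w_i=0$. Output $Y=\sum_iw_iF(z_i)$.

\emph{Acceptance.} Condition on the sets $U_i$, which determine the $z_i$. For $z\in U_i$, the variables $\chi_l(z)V_{i,l}$ are independent over $l$, have mean $f_z$ and lie in $[-n_i,n_i]$. Hoeffding's inequality gives two facts.
\begin{enumerate}
\item[(a)] If $z\in U_i$ and $f_z\ge\frac34n_i>0$, then $z_i=z$, and it is accepted with probability at least $1-\gamma'$.
\item[(b)] If $f_{z_i}<\frac12n_i$, then $z_i$ is accepted with probability at most $\gamma'$.
\end{enumerate}
Let $\theta_z$ be the first depth at which $z$ is accepted, or $\infty$ if there is none. Let $\Pr_z$ denote probability conditioned on $z\in U_I$. The event $\theta_z=i$ implies $z\in U_i$ and does not involve later subsampling, so
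\begin{equation}\label{eq:stop}
2^i\Pr[\theta_z=i]={\Pr}_z[\theta_z=i].
\end{equation}
Suppose $f_z>0$. The other strings in $U_i$ have expected total multiplicity at most $n2^{-i}$, and (a) applies when that total is at most $f_z/3$. By Markov's inequality,
\begin{equation}\label{eq:tail}
{\Pr}_z[\theta_z>i]\le\frac{3n}{2^if_z}+\gamma'\le\frac{4n}{2^if_z}.
\end{equation}
This bound is trivially valid for $i=-1$ as well.

\emph{Mean.} The function $\chi_0$ is independent of all $U_i$ and $\theta_z$. By~\eqref{eq:stop},
$$\E Y=\sum_z\frac{f_z}nF(z)\,{\Pr}_z[\theta_z\le I].$$
By~\eqref{eq:tail}, each probability with $f_z>0$ is at least $1-4\gamma$.

\emph{Second moment.} We have $Y^2\le(I+1)\sum_iw_i^2F(z_i)^2$ and $|w_i|\le2^in_i/n\le2^I$. By (b), the terms with $f_{z_i}<n_i/2$ contribute at most $(I+1)^24^{I+1}\gamma'\le\gamma$ to the expectation of this bound. In all other terms $|w_i|\le2^{i+1}f_{z_i}/n$. By~\eqref{eq:stop} and~\eqref{eq:tail}, a given string $z$ and depth $i$ contribute at most
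$$(I+1)F(z)^2\,\frac{4^{i+1}f_z^2}{n^2}\cdot2^{-i}\cdot\frac{8n}{2^if_z}=32(I+1)\frac{f_z}nF(z)^2.$$
Sum over $z$ and $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg}. Take $P_j$ and $\widehat\psi_j$ from Lemma~\ref{lem:code}, with $m=2^j$ and failure probability $1/(20N(J+1))$. Take the samplers from Lemma~\ref{lem:samp} with $\gamma=1/(8(J+1)S^2)$, independently of the codes. A string at level $j$ has $O(2^j\lambda^3)$ bits, so its sampler has $O(2^j\lambda^4)$ counters. Each level then has $O(S\lambda^7)$ counters, and there are $O(\lambda)$ levels.

With probability $19/20$, every code is accurate for $q$ and every $x\in\D$. Condition on such codes. The functions $F_j$ are now fixed, and they take values in $[-2,2]$ because $0\le G\le\sqrt2$. Write $T=K(q)+\tau$ and $G_x=G(\psi(x,q))$. Write $\phi_j(x)$ and $F_j(x)$ for the values on the codes of $x$. The hypothesis gives $S>\Gamma_g$, $\Lambda\ge1$ and $1/S\le\epsilon T$.

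Since $G$ is $\Lambda$-Lipschitz, $G_x-2\Lambda2^{-j/2}\le\sqrt{\phi_j(x)}\le G_x$. Hence
\begin{equation}\label{eq:key}
0\le G_x^2-\phi_j(x)\le4\Lambda2^{-j/2}G_x.
\end{equation}

\emph{Bias.} Lemma~\ref{lem:env} gives $(1-2\epsilon)T\le\avg G_x^2\le T$. By~\eqref{eq:key} and the Cauchy--Schwarz inequality,
$$0\le\avg G_x^2-\avg\phi_J\le4\epsilon\sqrt\tau\sqrt T\le4\epsilon T.$$
The values $F_j(x)$ sum to $\phi_J(x)$, and the samplers add a bias of at most $8(J+1)\gamma\le\epsilon T$. Therefore $|\E\widehat K-K(q)|\le7\epsilon T$.

\emph{Variance.} For $j\ge1$, inequality~\eqref{eq:key} at levels $j$ and $j-1$ gives
$$F_j(x)^2\le32\Lambda^22^{-j}G_x^2.$$
This also holds for $j=0$, since $F_0(x)^2\le G_x^4\le2G_x^2$ and $\Lambda\ge1$. The samplers are independent, so the variance of $\widehat K$ is at most
$$\sum_{j=0}^J\frac{O(\lambda^2)\Lambda^22^{-j}T+\gamma}{L_j}\le\frac{O(\epsilon^2\tau T)}{C_0}+\frac1{8S^2}\le\frac{\epsilon^2T^2}5$$
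for a large enough absolute constant $C_0$.

By Chebyshev's inequality, with overall probability at least $1-\frac1{20}-\frac15=\frac34$ the error is at most $8\epsilon T\le16\epsilon\max\{K(q),\tau\}$.
\end{proof}

\subsection{A Lower Bound for Every Kernel}
\label{sec:lower}
A \emph{$B$-bit summary} is any randomized encoding of the dataset in $B$ bits, together with a query procedure that shares its randomness. It may depend on $g$, $\epsilon$, $\tau$ and the domain.

\begin{theorem} Memory Lower Bound\\
\label{thm:lower}
Let $g$ be a decaying profile. Suppose that $B$-bit summaries give $(\epsilon/4,\tau)$-estimates with probability $2/3$ on datasets of at most $1/\tau$ points. In the radial setting, suppose this for a fixed $s$ on every finite domain in every dimension. In the hash setting, suppose it for weighted MinHash on every finite ground set. Then $B\ge c\,\Gamma_g(\epsilon,\tau)$ for an absolute constant $c>0$.
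\end{theorem}

We reduce from the index problem. If any requested bit of an $m$-bit string can be recovered from one message with probability $2/3$, then the message has $\Omega(m)$ bits, even with shared randomness~\cite{knr}. Since $g$ is arbitrary, the reduction must produce two prescribed values of $\psi$ exactly. We adapt the majority construction used for the gap Hamming problem~\cite{woodruff,jks}.

\begin{lemma} Two Prescribed Overlaps\\
\label{lem:gadget}
Let $0\le a<a'<1$. For some integer
$$m\ge\frac{a'(1-a)^2}{36(a'-a)^2},$$
there is a finite weighted set with subsets $A_\xi$ for $\xi\in\{\pm1\}^m$ and $Q_1,\dots,Q_m$, all of weight one, such that $A_\xi\cap Q_j$ has weight $a'$ if $\xi_j=1$ and weight $a$ otherwise.
\end{lemma}

\begin{proof}
Put $\bar a=(a+a')/2$, $\eta=(a'-a)/2$ and $w=\min\{\bar a,1-\bar a\}$, so $w\ge\eta$. For odd $\ell$, let $\rho_\ell=\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}$. Then $\rho_1=1$, $\rho_\ell\ge1/\sqrt{2\ell}$ and $\rho_\ell\to0$. For $\xi\in\{\pm1\}^\ell$ and uniform $\omega\in\{\pm1\}^\ell$,
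$$\Pr[\langle\omega,\xi\rangle>0\text{ and }\omega_j=1]=(1+\xi_j\rho_\ell)/4.$$
Take the largest odd $\ell$ with $\rho_\ell\ge\eta/w$, and the largest integer $b$ with $(2b-1)w\le1-\bar a$. Both are at least one. By maximality, $6\ell\ge2(\ell+2)>w^2/\eta^2$ and $3b\ge2b+1>(1-\bar a)/w$. Let $m=b\ell$ and $\mu=\eta/\rho_\ell\le w$.

Use $b$ disjoint copies of $\{\pm1\}^\ell$, each with total weight $4\mu$ spread uniformly. Split $\xi$ into $b$ blocks, one per cube. In each cube, $A_\xi$ contains the points that have positive inner product with that block. The set $Q_j$ contains the half $\{\omega_j=1\}$ of the cube to which coordinate $j$ belongs. Add one common element of weight $\bar a-\mu$ to all sets. The intersection now has weight $\bar a+\xi_j\eta$, as required.

The set $A_\xi$ has weight $\bar a+(2b-1)\mu\le1$, and $Q_j$ has weight $\bar a+\mu\le1$. Bring these weights up to one, with one new element for all the $A_\xi$ and another for all the $Q_j$. Finally, $m\ge w(1-\bar a)/(18\eta^2)$. The stated bound follows from $w\ge\bar a(1-\bar a)$, $\bar a\ge a'/2$ and $1-\bar a\ge(1-a)/2$.
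\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a separated pair $u<v$. We first find points $x_\xi$ and queries $q_1,\dots,q_m$, with $m=\Omega((v-u)^{-2})$, such that $\psi(x_\xi,q_j)$ is $u$ or $v$ according to the bit $\xi_j$.

In the hash setting, let $p=\tanh^2u$ and $p'=\tanh^2v$. Apply Lemma~\ref{lem:gadget} with $a=2p/(1+p)$ and $a'=2p'/(1+p')$. The collision probabilities are $a/(2-a)=p$ and $a'/(2-a')=p'$. We have $a'\ge p'$, $1-a\ge(1-p)/2$ and $a'-a\le2(p'-p)$. Also,
$$v-u=\int_p^{p'}\frac{dz}{2\sqrt z(1-z)}\ge\frac{p'-p}{2\sqrt{p'}(1-p)}.$$
Together these give $m\ge1/(2304(v-u)^2)$.

In the radial setting, choose $\eta\in(0,\frac12)$ with $\ln\frac{1+2\eta}{1-2\eta}=s(v-u)$. Then $\eta\le(v-u)/2$. Apply the lemma with $a=\frac12-\eta$ and $a'=\frac12+\eta$, which gives $m=\Omega(\eta^{-2})$. Represent each set by its indicator vector, with each coordinate multiplied by the $s$th root of its weight. The two distances are $(1\pm2\eta)^{1/s}$, and a common scaling makes them $e^v$ and $e^u$.

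Next let $D=|g(u)-g(v)|$, $t=\min\{1,D/\epsilon\}$ and $n=\lfloor t/\tau\rfloor$. Separation implies $t\ge\tau$, so $t/(2\tau)\le n\le1/\tau$. Make $n$ copies of the construction. In the hash setting, put them on disjoint ground sets. In the radial setting, translate them far apart. Because $g$ decays, we can make every kernel value between different copies at most $D/(10n)$.

Encode a string of $nm$ bits by a dataset with one point in each copy. At the query for a given bit, the density is $g(u)/n$ or $g(v)/n$ according to that bit, plus at most $D/(10n)$. Since $g(u),g(v)<D/\epsilon$ and $\tau\le D/(\epsilon n)$, an $(\epsilon/4,\tau)$-estimate has error at most $D/(4n)+D/(40n)$. It is therefore within $3D/(8n)$ of the correct one of two values that are $D/n$ apart, and it reveals the bit. Hence
$$B=\Omega(nm)=\Omega\left(\frac{\min\{\epsilon,D\}}{\epsilon\tau(u-v)^2}\right).$$
Take the supremum over separated pairs.
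\end{proof}

For $s=2$, dimension $m=\lfloor1/(4\eta^2)\rfloor$ is enough. Take $x_\xi=\xi/\sqrt m$ and $q_j=\alpha e_j$, where $\alpha\in(0,1]$ solves $\alpha/(1+\alpha^2)=\eta\sqrt m$. The squared distances are $(1+\alpha^2)(1-2\eta\xi_j)$, and the rest of the proof is unchanged.

\begin{corollary} Optimality for Each Kernel\\
\label{cor:opt}
Let $g$ be decaying and nonconstant on $\Psi$, and let $\epsilon$ be smaller than a constant depending on $g$. Then $\Gamma_g(\epsilon,\tau)=\Omega_g(\epsilon^{-2}\tau^{-1})$. If $B$-bit summaries as in Theorem~\ref{thm:lower} exist, then the sketch of Theorem~\ref{thm:main} gives $(16\epsilon,\tau)$-estimates with budget $S=O_g(B)$.
\end{corollary}

\begin{proof}
Fix $u,v\in\Psi$ with $D=g(u)-g(v)>0$. For every $S>\Gamma_g$, inequality~\eqref{eq:chain} gives $D\le\epsilon+\epsilon\sqrt{\tau S}\,|u-v|$. So for $\epsilon\le D/2$ we have $\Gamma_g\ge D^2/(4\epsilon^2\tau(u-v)^2)$. Now combine the two theorems.
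\end{proof}

\subsection{Memory Bounds for Common Kernels}
\label{sec:ex}
Let $r$ be the distance divided by the bandwidth. The family $(1-r^c)_+^\beta$ with $c\in\{1,2\}$ contains the triangular and Epanechnikov kernels ($\beta=1$) and the biweight kernel ($c=\beta=2$).

\begin{corollary} Common Kernels\\
Let $\tau\le\frac14$ and let $\epsilon$ be small enough. The following hold with constants that depend only on the shape of the kernel.
\begin{enumerate}
\item $\Gamma_g=\Theta(\epsilon^{-2}\tau^{-1})$ for $e^{-r^2}$, $e^{-r}$, $1/(1+r^2)$, the $\ell_1$ and $\ell_2$ stable LSH kernels of~\cite{datar}, and every real power $p^a$, $a\ge1$, of a collision probability.
\item $\Gamma_g=\Theta(\epsilon^{-2}\tau^{-\max\{1,2/\beta\}})$ for $(1-r^c)_+^\beta$ with $\beta\ge1$.
\item $\Gamma_g=\Theta((\epsilon\tau)^{-2/\beta})$ for $(1-r^c)_+^\beta$ with $0<\beta<1$.
\item $\Gamma_g=\infty$ for the indicator of $r\le1$, so this kernel has no dimension-free summary.
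\end{enumerate}
\end{corollary}

\begin{proof}
Suppose $\sqrt{g+\tau}$ is $M$-Lipschitz. For a separated pair, put $D=|g(u)-g(v)|$ and $t=\max\{g(u),g(v),\tau\}$. Then $\epsilon t<D\le2\sqrt{2t}\,M|u-v|$, so $D/(u-v)^2\le8M^2t/D\le8M^2/\epsilon$. Thus
\begin{equation}\label{eq:lip}
\Gamma_g\le8M^2/(\epsilon^2\tau).
\end{equation}
For a radial kernel $\kappa(r)$ that is continuous and piecewise smooth, we may take $M^2=\sup_r(r\kappa'(r))^2/(4(\kappa(r)+\tau))$.

(1) This supremum is bounded by a constant for the first three kernels. A stable LSH kernel has the form $\kappa(r)=\E(1-r|X|)_+$ with $X$ Cauchy or Gaussian. The density of $|X|$ decreases, so $|r\kappa'|=\E[r|X|\,\mathbf 1[r|X|<1]]\le\kappa$ and $M\le\frac12$. For $p^a$, write $y=\tanh u$. The derivative of $\sqrt g$ is $ay^{a-1}(1-y^2)\le2$, so $M\le2$. Corollary~\ref{cor:opt} gives the lower bounds.

(2) The function $g^{1/\beta}=(1-e^{cu})_+$ is $2$-Lipschitz, so $|g'|\le2\beta g^{1-1/\beta}$ and $M^2=O(\max\{1,\tau^{1-2/\beta}\})$. Apply~\eqref{eq:lip}. For the lower bound, use Corollary~\ref{cor:opt} and the pair with kernel values $\tau$ and $(1+2\epsilon)\tau$. This pair is separated and has $|u-v|=O(\epsilon\tau^{1/\beta})$.

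(3) The same Lipschitz bound gives $|u-v|\ge D^{1/\beta}/2$. Separated pairs have $D>\epsilon\tau$, so $\Gamma_g\le4(\epsilon\tau)^{-2/\beta}$. The pair with kernel values $0$ (at $r=1$) and $2\epsilon\tau$ attains this order.

(4) There are arbitrarily close pairs with $D=1$.
\end{proof}

\section{Discussion}

\subsection{Computation and Memory}
Theorem~\ref{thm:main} concerns memory, and we have optimized neither its running time nor the power of $\lambda$. With black-box access to the LSH family, forming the codes of one point takes $\widetilde O(S\Delta)$ hash evaluations per repetition. A query must also evaluate the envelope, which is a one-dimensional minimization. When $\sqrt{g+\tau}$ is already $\Lambda$-Lipschitz, it equals its envelope. For a fixed LSH kernel, Theorem~\ref{thm:lsh} is the more practical choice. It uses $O(\epsilon^{-2}\tau^{-1}\log\frac1\delta)$ LSH evaluations per update or query, which is a factor $1/\tau$ fewer than Theorem~\ref{thm:race}.

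\subsection{Scope of the Lower Bound}
Theorem~\ref{thm:lower} applies to summaries that work in high dimensions and on domains large enough to hold the separated copies. Smaller summaries can exist in low dimensions, or for a particular LSH family other than MinHash. The errors in our upper and lower bounds differ by a constant factor. This changes the memory by only a constant for the kernels of Section~\ref{sec:ex}, but it can matter for a profile with sharp steps of height comparable to the allowed error.

\section{Conclusion}
The RACE guarantee covers one LSH kernel at a time and is quadratic in the inverse density. We have shown that one linear sketch serves every function of a collision probability, or of an $\ell_s$ distance, with the kernel chosen after the stream. For every decaying radial kernel, its size matches that of the best dimension-free summary designed for that kernel, up to logarithmic factors and a constant in the error. Our results are theoretical. Reducing the logarithmic overhead and evaluating the sketch on data remain open.

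\end{document}
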